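# The Exact Micro-AUC Guarantee of Label-wise and Instance-wise Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label predictors are often trained to rank the labels of each instance and the instances of each label. Wu and Zhou (2017) call a predictor *double effective* if it does both perfectly. They state that such a predictor optimizes eleven performance measures, including micro-AUC in the limit of many instances. Their argument for micro-AUC assumes a random model of the scores, and the statement is false without it. We determine the guarantee that holds with no model. At label density $p$, the worst-case micro-AUC of a double effective predictor is exactly

$$\Phi(p)=\frac12-\frac{\theta^2e^{-2\theta}}{8p(1-p)},\qquad\text{where }(1+\theta)e^{-\theta}=|1-2p|.$$

For arbitrary predictors, the guarantee degrades linearly in the two ranking errors, and this dependence is optimal up to an absolute constant. For each large label matrix, the worst case is $5/6$ minus a term of the order of its discrepancy. We also recover the original conclusion under a weaker random model, with an exact finite-sample bound.

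## 1 Introduction

In multi-label classification, one object may carry several labels: a news story has several topics, and a photograph has several tags. A predictor therefore produces a matrix of scores. Ranking loss compares scores within its rows, macro-AUC compares them within its columns, and micro-AUC compares them across the whole matrix. It is natural to ask how much the first two comparisons say about the third.

Wu and Zhou (2017) related eleven measures to a *label-wise* margin on rows and an *instance-wise* margin on columns. Their main conclusion is that a double effective predictor, one whose margins of both kinds are positive, optimizes all eleven when suitably thresholded. Ten of the measures are handled by a single margin. Micro-AUC alone needs both, and their Theorem 3 asserts that it tends to one as the number of instances grows. The proof additionally draws the scores from uniform distributions. Some such assumption is necessary. For example,

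$$Y=\begin{pmatrix}1&0&0\\0&1&1\end{pmatrix},\qquad F=\begin{pmatrix}6&1&5\\2&3&7\end{pmatrix}$$

is double effective and has micro-AUC $8/9$, however often both instances are repeated.

Later theory has largely addressed other questions. Wu and Zhu (2020) related Hamming loss to subset accuracy. Wu et al. (2021) and Wu et al. (2023) gave learning guarantees for ranking loss and macro-AUC. Mao et al. (2024) and Mohri and Zhong (2026) treated broad families of multi-label losses and confusion-matrix measures. Pu et al. (2026) bounded the transfer of regret between measures on a single ranked list. Prati and Johari (2026) gave identities between aggregations of AUC; their micro average is a weighted mean of per-label AUCs, unlike the pooled measure studied here. Closer to our question, Xie et al. (2013) pointed out that micro-AUC makes comparisons which ranking loss omits, and Kallus and Zhou (2019) and Sudjianto and Liu (2025) decomposed a pooled AUC into within-group and cross-group parts. With $m$ instances and $l$ labels, however, pairs within a row or column account for at most a fraction $1/m+1/l$ of the comparisons. We know of no earlier distribution-free bound that controls the remaining pairs through the two margins.

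In this paper, we obtain such bounds and show that they are sharp. We find the exact worst-case micro-AUC of double effective predictors at every label density. We extend the bound to all predictors, which addresses, for micro-AUC, the question about suboptimal margins raised by Wu and Zhou. We then estimate the worst case for each individual label matrix, and give conditions under which micro-AUC really is optimized.

Section 2 fixes the notation. Section 3 contains the results, and Section 4 applies them to the LIMO method of Wu and Zhou. Section 5 concludes. The two longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Let $Y\in\{0,1\}^{m\times l}$ be the label matrix and $F\in\mathbb R^{m\times l}$ the score matrix. A *cell* $(i,j)$ is positive if $Y_{ij}=1$ and negative otherwise. A *line* is a row or a column. As in the setting of Wu and Zhou, scores are distinct, and every line contains cells of both signs so that all measures are defined.

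Each row has weight $1/m$ and each column has weight $1/l$. The product measure on cells is $\mu$, and averages $\mathbb E$ over rows, columns or cells use these weights. For a set $S$ of cells, $S_L$ is its density in the line $L$. We write $S_i$ for its density in row $i$ and $S^j$ for its density in column $j$. The *label density* $p$ is the measure of the positive cells, and $q=1-p$.

### 2.2 Performance Measures and Margins

An ordered pair of cells is *reversed* if the first is positive, the second is negative, and the first has the lower score. Let $I(F)$ be the probability that two independent random cells form a reversed pair. Then

$$\text{micro-AUC}(F)=1-\frac{I(F)}{pq}.$$

Let $\rho_L$ be the same probability for two cells drawn from a line $L$, and let $p_L$ be the density of positive cells in $L$. The average of $\rho_L/(p_L(1-p_L))$ over rows is the ranking loss. Its average over columns is $1-\text{macro-AUC}$.

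The *margin* of a line is its lowest positive-cell score minus its highest negative-cell score. Row margins are called label-wise and column margins instance-wise. The predictor is *label-wise effective*, *instance-wise effective* or *double effective* if the margins of all rows, all columns or all lines, respectively, are positive.

## 3 Theoretical Results

We first define a measure of the failure of double effectiveness, and the function that gives the guarantee.

**Definition 1.** Let $\alpha$ and $\beta$ be the averages of $\rho_L$ over rows and over columns. The **defect** of $F$ is

$$\delta(F)=\frac{\alpha+\beta}{2pq}.$$

By concavity, the average of $p_L(1-p_L)$ over rows, or over columns, is at most $pq$. Hence $0\le\delta(F)\le1$. The defect is zero exactly when $F$ is double effective. If all row sums of $Y$ agree and all column sums agree, the defect is the mean of the ranking loss and $1-\text{macro-AUC}$.

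**Definition 2.** For $p\ne1/2$, let $\theta>0$ be the unique solution of $(1+\theta)e^{-\theta}=|1-2p|$, and put

$$\Phi(p)=\frac12-\frac{\theta^2e^{-2\theta}}{8pq}.$$

For $p=1/2$, put $\theta=\infty$ and $\Phi(p)=1/2$; products of $e^{-\theta}$ with powers of $\theta$ are then read as zero.

Since $4pq=1-(1+\theta)^2e^{-2\theta}$, expanding the exponential gives, for $p\ne 1/2$,

$$\Phi(p)=\frac12-\frac{\theta^2}{2\,(e^{2\theta}-(1+\theta)^2)}\ \ge\ \frac{2\theta}{3+4\theta}. \tag{1}$$

The same expansion gives $\Phi(p)\sim\frac43\sqrt p$ as $p\to0$. For example, $\Phi(0.01)\approx0.12$ and $\Phi(0.1)\approx0.32$.

For rational $p\in(0,1)$, let $V(p,\delta)$ be the infimum of micro-AUC over all $Y$ and $F$, of any size, with label density $p$ and defect at most $\delta$. Exchanging the two label values and negating the scores preserves micro-AUC and the defect. We therefore assume $p\le1/2$ in the proofs of Theorems 1–3.

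Our examples all start from one construction. Given $Y$, real numbers $r_i,c_j$ and $\gamma>0$, set

$$F_{ij}=\begin{cases}\max(r_i,c_j)+\gamma,&Y_{ij}=1,\\ \min(r_i,c_j),&Y_{ij}=0.\end{cases} \tag{2}$$

Every margin is at least $\gamma$. Ties are removed by an arbitrarily small perturbation, which preserves all strict inequalities.

### 3.1 Double Effective Predictors

**Theorem 1.** *Every double effective predictor satisfies $\text{micro-AUC}(F)\ge\Phi(p)$. The bound is exact: $V(p,0)=\Phi(p)$ for every rational $p\in(0,1)$.*

The proof constrains the ROC curve at two thresholds simultaneously. Sort the cells by increasing score and lay them along $[0,1]$, each as an interval whose length is its measure. Let $u(x)$ be the positive mass in $[0,x]$ and $v(x)$ the negative mass in $[x,1]$. Then

$$v(x)-u(x)=q-x,\qquad I(F)=\int_0^1 v\,du.$$

**Definition 3.** For $0\le s\le t\le1$, the **cut** at $(s,t)$ consists of the following sets:

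- $A\subseteq A'$, the positive cells in $[0,s]$ and in $[0,t]$;
- $B\subseteq B'$, the negative cells in $[t,1]$ and in $[s,1]$;
- the *remainder* $Z$, which is the complement of $A'\cup B'$.

If $s$ or $t$ falls inside a cell, we split its row into identical copies and divide the row's weight in the appropriate proportion. This changes none of $p,I,\alpha,\beta,u,v$, and creates ties only between cells of the same sign. Thus a cut always consists of whole cells in an array with weighted rows. All pairs in $A\times B'$ and in $A'\times B$ are reversed.

**Lemma 1.** *In a rectangular array with a product measure $\mu$, let $A\subseteq A'$ and $B\subseteq B'$, with $A'\cap B'=\emptyset$. Suppose no line meets both $A$ and $B'$, and no line meets both $A'$ and $B$. Then the complement $Z$ of $A'\cup B'$ satisfies*

$$\mu(Z)\ge2\sqrt{\mu(A)\mu(B)}.$$

*Proof.* Let $R_A,C_A$ be the sets of rows and columns meeting $A$, and define $R_B,C_B$ likewise. Then $R_A\cap R_B=\emptyset$. A cell of $R_A\times C_B$ or $R_B\times C_A$ shares one line with $A$ and another with $B$, so it lies in $Z$. By the arithmetic–geometric mean inequality,

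$$\mu(Z)\ge\mu(R_A\times C_B)+\mu(R_B\times C_A)\ge2\sqrt{\mu(R_A\times C_A)\,\mu(R_B\times C_B)}.$$

The last two rectangles contain $A$ and $B$. ∎

**Lemma 2.** *Let $p\le1/2$, $\lambda=e^{-\theta}$ and $g(w)=\sqrt{w(w+\lambda)}$. For every $F$ there is $u_0\in[0,p]$ with $u_0+\lambda\le q$, and for each $w\in(0,u_0)$ a cut with $\mu(A)=w$, $\mu(B)=w+\lambda$ and remainder $Z_w$, such that*

$$I(F)\le pq\,(1-\Phi(p))+\int_0^{u_0}\big(2g(w)-\mu(Z_w)\big)\,dw. \tag{3}$$

*Proof.* We have $2p=1-\lambda-\lambda\theta$, so $\lambda\le q$. Put $x_0=q-\lambda$ and $u_0=u(x_0)$. Then $v(x_0)=u_0+\lambda$.

Let $s(w)$ be the first point where $u=w$, and $t(z)$ the last point where $v=z$. For $0<w<u_0$ we have $s(w)\le x_0\le t(w+\lambda)$, and we use the cut at these two points. It satisfies

$$v(s(w))+u(t(w+\lambda))=1-\mu(Z_w).$$

In a reversed pair, the positive member lies to the left of $x_0$ or the negative member lies to its right. The pairs with both properties have mass $u_0(u_0+\lambda)=\int_0^{u_0}(2w+\lambda)\,dw$. Inclusion–exclusion gives

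$$\begin{aligned}
I(F)&=\int_0^{u_0}v(s(w))\,dw+\int_0^{u_0+\lambda}u(t(z))\,dz-u_0(u_0+\lambda)\\
&=\int_0^\lambda u(t(z))\,dz+\int_0^{u_0}\Big(1-\big(\sqrt w+\sqrt{w+\lambda}\big)^2\Big)dw+\int_0^{u_0}\big(2g(w)-\mu(Z_w)\big)\,dw.
\end{aligned} \tag{4}$$

In the last line, the first integral is at most $\lambda p$. The second integrand is positive exactly for $w<(1-\lambda)^2/4$. The inverse of $w\mapsto(\sqrt w+\sqrt{w+\lambda})^2$ is $z\mapsto(z-\lambda)^2/(4z)$. Hence the second integral is at most

$$\int_\lambda^1\frac{(z-\lambda)^2}{4z}\,dz=\frac{1-4\lambda+3\lambda^2+2\lambda^2\theta}{8},$$

with equality if $u_0=(1-\lambda)^2/4$. The sum of the two bounds is

$$\frac{1-\lambda^2-2\lambda^2\theta}{8}=\frac{pq}{2}+\frac{\lambda^2\theta^2}{8}=pq\,(1-\Phi(p)).\qquad∎$$

*Proof of Theorem 1.* (a) *The guarantee.* If $F$ is double effective, no line contains a reversed pair. Lemma 1 then applies to every cut, so the integrand in (3) is nonpositive.

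(b) *An extremal example on the unit square.* For $(x,y)\in[0,1]^2$, write $a=\min(x,y)$ and $b=\max(x,y)$. Declare the point positive if

$$(1-b)^2>a^2+\lambda.$$

Give positive points the score $b$ and negative points the score $a$. Put $t_0=(1-\lambda)/2$. Points with $b<t_0$ are positive, and points with $a\ge t_0$ are negative. The positive region has area

$$2\int_0^{t_0}\big(1-\sqrt{a^2+\lambda}-a\big)\,da=t_0-\frac{\lambda\theta}{2}=p.$$

The scores have no atoms, so the derivation of (4) applies unchanged. The positive mass below score $t_0$ is $t_0^2$, and the negative mass above it is $(1-t_0)^2=t_0^2+\lambda$. Thus $u_0=(1-\lambda)^2/4$.

All positive points score below $1-\sqrt\lambda$, and the negative mass above this score is $\lambda$. The first integral in the last line of (4) therefore equals $\lambda p$.

For $w<u_0$, the cut is made at the scores $\sqrt w$ and $1-\sqrt{w+\lambda}$. By the definition of the labels, a positive point with $b>1-\sqrt{w+\lambda}$ has $a<\sqrt w$. Likewise, a negative point with $a<\sqrt w$ has $b>1-\sqrt{w+\lambda}$. Up to a null set,

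$$Z_w=\{a<\sqrt w,\ b>1-\sqrt{w+\lambda}\},$$

which has area $2g(w)$. All estimates are therefore equalities, and $I=pq(1-\Phi(p))$.

(c) *Finite matrices.* Let $n$ be a multiple of the denominator of $p$. Label cell $(i,j)$ of an $n\times n$ matrix as the point $(i/n,j/n)$. Make the cells $(i,i)$ positive and the cells $(i,i+1)$ negative, with indices modulo $n$, so that every line has both signs. Change $o(n^2)$ other labels to make the density exactly $p$.

Apply (2) with $r_i=i/n$, $c_j=j/n$ and $\gamma=1/(2n)$. The predictor is double effective. The set of reversed pairs in (b) has a null boundary, so convergence of Riemann sums shows that the micro-AUC tends to $\Phi(p)$. ∎

Every score matrix is produced by a linear predictor: use its rows as feature vectors and the identity as weight matrix. Repeating all instances equally often preserves micro-AUC. Thus neither linearity nor a growing number of instances improves Theorem 1.

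### 3.2 Predictors with Suboptimal Margins

A trained predictor is rarely double effective, especially on test data. The next theorem makes no assumption on its margins.

**Theorem 2.** *Every predictor satisfies*

$$\text{micro-AUC}(F)\ge\Phi(p)-\min\{20\theta,\,250\}\,\delta(F).$$

*Moreover, for every rational $p\in(0,1)$ and every $\delta\in[0,1]$,*

$$(1-530\,\delta)\,\Phi(p)\le V(p,\delta)\le(1-\delta)\,\Phi(p).$$

The loss is therefore of order $\delta\,\Phi(p)$, uniformly in the density and the defect. In particular, the defect that can be tolerated does not shrink as labels become sparse. The proof replaces Lemma 1 by two approximate versions and integrates their errors in (3). It is given in Appendix A.1.

### 3.3 A Fixed Label Matrix

The extremal labels in Theorem 1 are highly structured, so one might hope for micro-AUC near one on more typical labels. Let $M(Y)$ be the smallest micro-AUC of a double effective predictor on $Y$.

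**Definition 4.** The **discrepancy** of $Y$ is

$$\Delta(Y)=\frac1{pq}\max_{S\subseteq[m],\,T\subseteq[l]}\big|\mathbb E[(Y-p)\mathbf 1_{S\times T}]\big|.$$

This is a normalized cut norm (Frieze and Kannan, 1999). At fixed density, vanishing discrepancy is the bipartite form of quasirandomness (Chung et al., 1989).

**Theorem 3.** *Let $\kappa=1/m+1/l$. Every label matrix satisfies*

$$\frac56-\Delta(Y)\ \le\ M(Y)\ \le\ \frac56+\min\Big\{\frac\kappa6,\ \kappa-\frac{\Delta(Y)}{576}\Big\}.$$

*Furthermore, every predictor on $Y$ has $\text{micro-AUC}(F)\ge M(Y)-\sqrt{8\delta(F)}$.*

The upper bound uses random $r_i,c_j$ in (2), biased according to a rectangle of large discrepancy. Without the bias, a typical pair is reversed when two specified variables are the smallest among four i.i.d. variables, which has probability $1/6$. Orderings of four variables play a similar role in the two-sample test of Lehmann (1951). The proof is in Appendix A.2.

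As $m\to\infty$, the upper limit of $M(Y)$ is at most $11/12$ for *every* sequence of label matrices, because $l\ge2$. No assumption on the labels alone can therefore restore the original statement. If both dimensions grow, $M(Y)\to5/6$ if and only if $\Delta(Y)\to0$.

### 3.4 Conditions for Optimal Micro-AUC

Optimality requires information about the scores. The uniform model of Wu and Zhou can be weakened to exchangeability of the positive cells' scores, with no distributional assumption on the others.

**Theorem 4.** *Fix $Y$, with $K$ positive cells and negative set $N$. For $e\in N$, let $d_e$ count the positive cells sharing a line with $e$. Let $F$ be random and almost surely double effective, with exchangeable scores on the positive cells. Then*

$$\mathbb E_F[1-\text{micro-AUC}(F)]\le\frac1{|N|}\sum_{e\in N}\frac{1-d_e/K}{d_e+1},$$

*and equality is attainable for every $Y$. If $F$ is only instance-wise effective, the same holds with $d_e$ counting the positive cells in the column of $e$.*

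*Proof.* The $d_e$ counted cells all outscore $e$. Any of the other $K-d_e$ positive cells can score below $e$ only if it scores below all of them. By exchangeability, this has probability $1/(d_e+1)$. Summing gives the bound. Equality holds if each $e$ is placed immediately below the lowest of its counted cells. ∎

If every label has at least $k$ positive instances, the expected error is at most $1/(k+1)$. Thus the convergence in the random model does not even need the label-wise margin.

Large margins give another sufficient condition, with a sharp threshold.

**Theorem 5.** *Suppose the scores lie in $[0,1]$. If all label-wise margins, or all instance-wise margins, are at least $1/2$, then micro-AUC equals one. For every $Y$ and every $0<\gamma<1/2$, some predictor with scores in $[0,1]$ has all margins at least $\gamma$ and micro-AUC at most $1-(1-\kappa)/16$.*

*Proof.* In the first case, positive cells score at least $1/2$ and negative cells at most $1/2$.

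For the second claim, choose $\gamma'\in(\gamma,1/2)$. Apply (2) with margin $\gamma'$ and with independent $r_i,c_j$ uniform on $\{0,1-\gamma'\}$. A positive and a negative cell with no common line are reversed with probability $1/16$. The positive–negative pairs in a common row have mass $\frac1m\mathbb E_i[p_i(1-p_i)]\le pq/m$, and those in a common column have mass at most $pq/l$. The expected value of $I(F)$ is therefore at least $pq(1-\kappa)/16$. ∎

### 3.5 Summary

Table 1 lists what each hypothesis guarantees. Only the fourth row uses a random model.

**Table 1.** Lower bounds on micro-AUC.

| Hypothesis | Guarantee | Sharpness |
|---|---|---|
| Double effective | $\Phi(p)$ | Exact at every density |
| Defect $\delta$ | $(1-530\delta)\Phi(p)$ | Optimal up to the constant 530 |
| Double effective, given $Y$ | $5/6-\Delta(Y)$ | Optimal up to the coefficient of $\Delta$ and an additive $\kappa$ |
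| Double effective, exchangeable positive scores | Theorem 4, in expectation | Exact for every $Y$ |
| Scores in $[0,1]$, margins at least $1/2$ | $1$ | The threshold $1/2$ is exact |

## 4 Consequences for the LIMO Approach

The LIMO program of Wu and Zhou has a hinge slack variable for each positive–negative pair in a row or a column. Let $\Xi_1$ and $\Xi_2$ be the total slacks of the two kinds. A reversed pair has slack at least one, so every feasible solution satisfies

$$\delta(F)\le\frac1{2pq}\Big(\frac{\Xi_1}{ml^2}+\frac{\Xi_2}{m^2l}\Big).$$

Theorems 2 and 3 thus turn the training losses of LIMO into lower bounds on its training micro-AUC, without assuming separable data. Conversely, any double effective linear predictor can be rescaled to have zero slack. Zero slack and the label density alone therefore certify exactly $\Phi(p)$.

## 5 Conclusion

We have determined the micro-AUC that label-wise and instance-wise margins guarantee, and the order of its degradation when the margins fail. Perfect ranking in all rows and columns forces a positive micro-AUC at every density, but does not force a value near one. Micro-AUC is therefore informative even when ranking loss and macro-AUC are also reported.

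The sharpness in Theorem 1 allows the number of labels to grow, and the exact value for each fixed $l$ remains open. We have not optimized the constants $530$ and $576$.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Write $\varepsilon=\alpha+\beta=2pq\,\delta(F)$. Fix the cut with parameter $w$ from Lemma 2, and abbreviate $g=g(w)$ and $Z=Z_w$. Since $A\times B'$ and $A'\times B$ consist of reversed pairs,

$$\mathbb E_i[A_iB'_i]\le\alpha,\quad \mathbb E_i[A'_iB_i]\le\alpha,\quad \mathbb E_j[A^j(B')^j]\le\beta,\quad \mathbb E_j[(A')^jB^j]\le\beta. \tag{5}$$

**Lemma 3.** *We have $2g-\mu(Z)\le5\varepsilon/g$.*

*Proof.* Define $\omega_1(i,j)=A_iB^j$ and $\omega_2(i,j)=B_iA^j$. Let $Z_1$ be the part of $Z$ where $\omega_1\ge\omega_2$, and let $Z_2=Z\setminus Z_1$.

Draw independent cells $(i,j)$ and $(k,h)$. The event $\{(i,j)\in A,\ (k,h)\in B\}$ has probability $g^2$. The event $\{(i,h)\in Z_1,\ (k,j)\in Z_2\}$ has probability $\mu(Z_1)\mu(Z_2)\le\mu(Z)^2/4$. If the first event occurs without the second, then $(i,h)\notin Z_1$ or $(k,j)\notin Z_2$. Conditioning on the cell concerned gives

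$$\begin{aligned}
g^2-\frac{\mu(Z)^2}{4}&\le\mathbb E[\omega_1\mathbf 1_{Z_1^c}]+\mathbb E[\omega_2\mathbf 1_{Z_2^c}]\\
&=\mathbb E[(\omega_1+\omega_2)\mathbf 1_{A'\cup B'}]+\mathbb E[\min(\omega_1,\omega_2)\mathbf 1_Z].
\end{aligned}$$

On $B'$ use $\omega_1+\omega_2\le A_i+A^j$, and on $A'$ use $\omega_1+\omega_2\le B^j+B_i$. By (5), each of these sets contributes at most $\varepsilon$. Also,

$$\min(\omega_1,\omega_2)\le\sqrt{\omega_1\omega_2}\le\tfrac12(A_iB_i+A^jB^j),$$

so $Z$ contributes at most $\varepsilon/2$. Hence $(2g-\mu(Z))(2g+\mu(Z))\le10\varepsilon$, which implies the claim. ∎

Integrating Lemma 3 loses a logarithm near $p=1/2$. To remove it, we use a second estimate.

For a line $L$, lay its positive cells in increasing order of score along $[0,p_L)$, as half-open intervals whose lengths are their densities in $L$. Let $\psi_L(x)$ be the density in $L$ of the negative cells that outscore the cell covering $x$. Put $\psi_L(x)=0$ for $x\ge p_L$. Define $\chi_L(x)$ symmetrically: lay out the negative cells in decreasing order, and count the positive cells scoring below the one covering $x$. Both functions have integral $\rho_L$.

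Let $\Psi$ be the sum of $\psi_L+\chi_L$ over all lines, each multiplied by its weight. Splitting rows does not change $\Psi$, and

$$\int_0^\infty\Psi(x)\,dx=2\varepsilon. \tag{6}$$

**Lemma 4.** *If $w\ge\lambda$, then $2g-\mu(Z)\le8\Psi(w/7)+\varepsilon$.*

*Proof.* Call a line *light* if $\max(A_L,B'_L)\le w/7$ or $\max(A'_L,B_L)\le w/7$. In either case $A_L,B_L\le w/7$. Let $f$ be the total weight of the light lines. Let $R$ be the subarray formed by the rows and columns that are not light.

(a) *Inside $R$.* Take a line $L$ that is not light. If $A_L>w/7$, discard $B'\cap L$, which has density at most $\psi_L(w/7)$. Otherwise $B'_L>w/7$, and we discard $A\cap L$, which has density at most $\chi_L(w/7)$. Do the same for the pair $(A',B)$. All choices refer to the original sets. The discarded cells have total measure at most $e=2\Psi(w/7)$.

Remove these cells from all four sets and restrict to $R$. The hypotheses of Lemma 1 now hold. Each of $A$ and $B$ has lost measure at most $d=e+fw/7$, hence at most a fraction $d/w$ of its measure. Since $g\le\sqrt2\,w$,

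$$\mu(Z\cap R)+e\ge2g(1-d/w)\ge2g-3d.$$

Thus

$$\mu(Z\cap R)\ge2g-4e-3fw/7. \tag{7}$$

(b) *Outside $R$.* For a light row $i$ of the first kind, we have $B'_i\le w/7$ and

$$w\le\mathbb E_j[B^j]\le Z_i+B'_i+\mathbb E_j[B^j\mathbf 1_{A'}(i,j)].$$

For a light row of the second kind, we have $A'_i\le w/7$ and

$$w=\mathbb E_j[A^j]\le Z_i+A'_i+\mathbb E_j[A^j\mathbf 1_{B'}(i,j)].$$

By (5), the weighted sum of the final terms over all light rows is at most $2\beta$. For light columns, the corresponding sum is at most $2\alpha$. Cells in light lines lie outside $R$ and are counted at most twice. Therefore

$$2\mu(Z\setminus R)\ge6fw/7-2\varepsilon.$$

Together with (7), this gives $\mu(Z)\ge2g-4e-\varepsilon$. ∎

*Proof of Theorem 2.* (a) *Lower bounds.* Let $J$ be the integral in (3). If $\lambda>0$, Lemma 3 gives

$$J\le5\varepsilon\ln\frac{(\sqrt{u_0}+\sqrt{u_0+\lambda})^2}{\lambda}\le5\varepsilon\big(\theta+\ln(1+2\sqrt{pq})\big)\le10\theta\varepsilon.$$

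The middle step uses $u_0\le p$ and $u_0+\lambda\le q$. The last uses $2\sqrt p\le\theta$, which follows from $2p=\int_0^\theta ye^{-y}\,dy\le\theta^2/2$.

For any $\lambda\ge0$, we may instead use Lemma 3 for $w<\lambda$ and Lemma 4 for $w\ge\lambda$. By (6) and $u_0\le1/2$,

$$J\le10\ln(1+\sqrt2)\,\varepsilon+112\,\varepsilon+\varepsilon/2\le125\,\varepsilon.$$

Dividing (3) by $pq$ proves the first assertion. By (1), $1/\Phi(p)\le2+3/(2\theta)$, and this also holds for $\theta=\infty$. Hence $\min\{20\theta,250\}\le530\,\Phi(p)$, which gives the lower bound on $V$.

(b) *Upper bound.* The case $\delta=0$ is Theorem 1. Otherwise fix $0<\delta'<\delta$ and take the $n\times n$ examples from that theorem. Independently with probability $\delta'$, move each positive cell below all negative cells.

The expected micro-AUC is multiplied by $1-\delta'$. The expectations of $\alpha$ and $\beta$ are at most $\delta'pq$. Each of $I,\alpha,\beta$ is a sum of at most $n^2$ independent terms in $[0,n^{-2}]$, so its variance tends to zero. For large $n$, some outcome therefore has defect at most $\delta$ and micro-AUC at most $(1-\delta')\Phi(p)+o(1)$. Let $n\to\infty$ and then $\delta'\to\delta$. ∎

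### A.2 Proof of Theorem 3

Put $\eta=pq\,\Delta(Y)$. This quantity is unchanged when the label values are exchanged. It is also unchanged when rows are split, since a bilinear form on two cubes attains its extrema at vertices.

(a) *Lower bound on $M(Y)$.* Let $F$ be double effective and consider the cut at $(s,s)$. The sets $A$ and $B$ share no line. If the rows and columns meeting $A$ have total weights $x$ and $y$, then

$$u(s)\le pxy+\eta,\qquad v(s)\le q(1-x)(1-y)+\eta.$$

By the Cauchy–Schwarz inequality,

$$\sqrt{(u(s)-\eta)_+/p}+\sqrt{(v(s)-\eta)_+/q}\le1.$$

The region under the curve $(u,v)$ has area $I(F)$ and lies in $[0,p]\times[0,q]$. Its part with $u\le\eta$ or $v\le\eta$ has area at most $\eta q+\eta p=\eta$. The rest lies in a translate of $\{\sqrt{u/p}+\sqrt{v/q}\le1\}$, which has area $pq/6$. Hence $I(F)\le pq/6+\eta$.

(b) *Upper bounds on $M(Y)$.* Let $H(t)=\max\{0,\min(t,\frac12-t)\}$ on $[0,1]$. Take vectors $a\in[-1,1]^m$ and $b\in[-1,1]^l$, each with mean zero. Draw all $r_i$ and $c_j$ independently from $[0,1]$, with distribution functions $t+a_iH(t)$ and $t+b_jH(t)$. These are valid because $|H'|\le1$. Apply (2), choosing $\gamma$ after the draw to be smaller than every gap between the drawn numbers.

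Put $\sigma=\mathbb E[Y_{ij}(a_i+b_j)]$ and $\tau=\mathbb E[Y_{ij}a_ib_j]$. The expected mass of positive cells with $\max(r_i,c_j)\le t$, and that of negative cells with $\min(r_i,c_j)>t$, are respectively

$$\bar u(t)=pt^2+\sigma tH+\tau H^2,\qquad \bar v(t)=q(1-t)^2+\sigma(1-t)H-\tau H^2.$$

Cells with no common line depend on disjoint sets of random variables. The remaining positive–negative pairs have mass at most $pq\kappa$, as computed in the proof of Theorem 5. Thus

$$\mathbb E_{r,c}\,I(F)\ge\int_0^1\bar v\,d\bar u-pq\kappa. \tag{8}$$

Integration by parts, using $H(0)=H(1)=0$, gives

$$\int_0^1\bar v\,d\bar u=\frac{pq}6+2\sigma\int_0^1t(1-t)H\,dt+2\tau\int_0^1(q-t)H^2\,dt+\frac{\sigma^2}2\int_0^1H^2\,dt.$$

Here the $\tau^2$ term is a total derivative. The two $\sigma\tau$ terms cancel, because $\int(1-t)H\,d(H^2)$ and $\int H^2\,d(tH)$ both equal $\frac23\int H^3\,dt$.

The coefficient of $\sigma$ is at least $\int tH\,dt=1/64$. The coefficient of $\tau$ is $(q-\frac14)/48\ge1/192$. Consequently,

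$$\int_0^1\bar v\,d\bar u\ge\frac{pq}6+\frac{\sigma+\tau}{192}\qquad\text{if }\sigma,\tau\ge0. \tag{9}$$

Choose $S,T$ attaining the discrepancy, with weights $x,y$. Set $a^0=\mathbf 1_S-x$ and $b^0=\mathbf 1_T-y$. Then

$$\eta=\big|\mathbb E[Y_{ij}a_i^0b_j^0]+y\,\mathbb E[Y_{ij}a_i^0]+x\,\mathbb E[Y_{ij}b_j^0]\big|,$$

so one of the three expectations has absolute value at least $\eta/3$. If it is the second or the third, take $(a,b)=(\pm a^0,0)$ or $(0,\pm b^0)$, so that $\sigma\ge\eta/3$ and $\tau=0$. If it is the first, choose the signs in $(\pm a^0,\pm b^0)$ so that $\tau\ge\eta/3$. Negating both vectors preserves $\tau$ and negates $\sigma$, so we can also arrange $\sigma\ge0$.

By (8) and (9), some draw has $I(F)\ge pq/6+\eta/576-pq\kappa$. This proves one upper bound. For the other, take $a=b=0$. Each positive–negative pair with no common line is then reversed with probability $1/6$, so some draw has $I(F)\ge pq(1-\kappa)/6$.

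(c) *Arbitrary predictors.* In a line $L$, choose a threshold minimizing $u_L/p+v_L/q$, where $u_L$ and $v_L$ are the densities of false negatives and false positives. Call the minimum $e_L$. The staircase through the points $(u_L,v_L)$ encloses area $\rho_L$, and the region beneath it contains the triangle $\{u,v\ge0:\ u/p+v/q<e_L\}$. Hence $e_L\le\sqrt{2\rho_L/(pq)}$.

Move every positive cell misclassified by its row or column threshold to the top of the ranking, and every such negative cell to the bottom. The resulting predictor is double effective. Its micro-AUC exceeds that of $F$ by at most the fraction of positive cells moved plus the fraction of negative cells moved. By Jensen's inequality, this sum is at most

$$\sqrt{\frac{2\alpha}{pq}}+\sqrt{\frac{2\beta}{pq}}\le\sqrt{8\delta(F)}.$$

Therefore $\text{micro-AUC}(F)\ge M(Y)-\sqrt{8\delta(F)}$. ∎
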